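# Sharp Approximation Thresholds for Decentralized Monotone DR-Submodular Maximization under Adversarial Machine Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which approximation ratios remain attainable in decentralized monotone continuous DR-submodular maximization when machines fail. The network is synchronous and $(f+1)$-connected, and its $n$ nodes must return nearly identical solutions. In every round, an adaptive full-information adversary may drop the messages and erase the working memory of up to $f\le n/4$ nodes. Ratios are measured up to an additive term that vanishes as the local functions become identical.

We prove that the optimal deterministic ratio is exactly $1-(f/(f+1))^{f+1}$. For algorithms with private randomness we prove a phase transition at $1-1/e$. A Frank-Wolfe method reaches $1-1/e-\epsilon$ on smooth objectives with $\mathcal O(1/\epsilon)$ broadcasts. In contrast, for fixed $\epsilon$ and $f\ge C_\epsilon\sqrt{n\log n}$, reaching $1-1/e+\epsilon$ takes $\exp(\Theta_\epsilon(f^2/n))$ rounds. The lower bound allows unlimited computation and message size, and it holds for facility location objectives in dimension $\mathcal O(1/\epsilon)$.

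## 1 Introduction

This paper concerns the limits of *decentralized* maximization of continuous *DR-submodular* functions on unreliable machines. Node $i$ of a network holds a monotone DR-submodular function $F_i$, and the nodes must approximately agree on a good solution of

$$\max_{x\in\mathcal C}\ F(x)=\frac1n\sum_{i=1}^nF_i(x),\tag{1}$$

where $\mathcal C$ is compact and convex. We write $x^*$ for a maximizer and put

$$\rho_k=1-(1-1/k)^k .$$

The sequence $\rho_1=1,\ \rho_2=3/4,\dots$ decreases to $1-1/e$.

Mokhtari et al. (2018) showed that the ratio $1-1/e$ can be approached without a coordinator. Xie et al. (2019) reduced the number of rounds to $\mathcal O(1/\epsilon)$ by gradient tracking, and they name tolerance of machine and link failures as a main reason to decentralize.

These works leave two questions open. The **first** is what can be guaranteed when failures actually occur. Their analyses assume reliable nodes, and gradient tracking relies on a conserved sum that one restart can corrupt. The **second** is whether the network itself limits the ratio. The constant $1-1/e$ is called tight because of computational hardness in high dimension. This says nothing about low-dimensional or structured instances, which one machine can solve almost exactly.

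We answer both questions. Failures impose a threshold of their own, and it converges to the same constant for a topological reason. Averaging good solutions preserves a $1-1/e$ fraction of their value. To do better, the nodes must discard all but a few solutions, and failures obstruct that choice.

The contributions below refer to the model of Section 3. At most $f\le n/4$ nodes fail per round, the network is $(f+1)$-connected, and an additive loss proportional to the heterogeneity of the $F_i$ is allowed. The lower bounds apply once the consensus tolerance is small enough.

1. A Frank-Wolfe method that carries no tracking variable attains $(1-1/e)F(x^*)-\mathcal O(1/T)$ in $T$ iterations, for every failure pattern (Theorem 1).
2. The optimal ratio of deterministic algorithms is exactly $\rho_{f+1}$. It is attained with logarithmically many broadcasts, and no number of rounds gives more (Theorems 2 and 4).
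3. If $f\ge C\epsilon^{-3/2}\sqrt{n\ln n}$, a randomized algorithm with ratio $1-1/e+\epsilon$ needs $\exp(\Omega(\epsilon^2f^2/n))$ rounds, while $\exp(\mathcal O(f^2/n))$ rounds suffice for ratio one (Corollary 1). Hence, if one percent of the machines may restart in each round, any constant improvement over $1-1/e$ costs $2^{\Theta(n)}$ rounds.
4. For quadratic objectives the corresponding threshold is $3/4$ (Corollary 2).

The hard instances are multilinear extensions of facility location functions, the objective in the movie recommendation experiment of Xie et al. (2019). The local functions can be taken arbitrarily close to one another.

## 2 Related Work

**Submodular Maximization.** Continuous greedy attains $1-1/e$ (Calinescu et al., 2011; Bian et al., 2017). In growing dimension, a constant improvement is NP-hard (Feige, 1998) and needs exponentially many value queries (Vondrák, 2013). Our instances are perturbations of the basic symmetry gap example of Vondrák (2013), although we use no query argument. Lemma 3 is a version of familiar correlation gap bounds (Ageev and Sviridenko, 2004; Calinescu et al., 2011).

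**Decentralized Optimization.** After Mokhtari et al. (2018) and Xie et al. (2019), Gao et al. (2021) improved the sample complexity, and Zhang et al. (2022) and Wan et al. (2026) treated the online problem. These guarantees assume reliable nodes. Optimization under failures has been studied for convex objectives (Su and Vaidya, 2016) and for stationary points (El-Mhamdi et al., 2021; Attiya and Schiller, 2022). The last two works interleave gradient steps with approximate agreement (Dolev et al., 1986), and so does our first algorithm.

**Agreement under Failures.** In $k$-set agreement the nodes must settle on at most $k$ of their inputs. Its deterministic lower bounds rest on Sperner's lemma (Borowsky and Gafni, 1993; Herlihy and Shavit, 1999; Saks and Zaharoglou, 2000; Chaudhuri et al., 2000; Fraigniaud et al., 2025). Theorem 3(a) is a variant of these results.

For randomized consensus ($k=1$), Bar-Joseph and Ben-Or (1998) used concentration of measure to obtain a polynomial lower bound under crashes. The closest work to ours is Lewko and Lewko (2013). They use concentration to prove an exponential bound for zero-error consensus with memory resets, in a closely related model.

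Consensus bounds only rule out ratios above $\rho_2=3/4$. Reaching $1-1/e$ requires every $k$, where arguments that extend a single execution meet known obstacles (Alistarh et al., 2019). We instead carry a $k$-parameter family of executions forward and choose its random bits by the Lovász local lemma.

Table 1: Rounds needed with $f$ failures per round. Here $\delta$ is the consensus tolerance, $D$ is the diameter of $\mathcal C$, and $K$ is the length of one broadcast ($K=1$ on the complete graph).

| Ratio | Algorithms | Rounds |
|---|---|---|
| $1-1/e-\epsilon$ | deterministic, first-order | $\mathcal O(K/\epsilon+K\log(D/\delta))$ |
| $\rho_{f+1}$ | deterministic, unrestricted | $\mathcal O(K\log(D/\delta))$ |
| above $\rho_{f+1}$, small $\delta$ | deterministic, unrestricted | impossible |
| $1-1/e+\epsilon$, small $\delta$, $f\ge C_\epsilon\sqrt{n\log n}$ | randomized, unrestricted | $\exp(\Theta_\epsilon(f^2/n))$ |

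## 3 Notations and Preliminaries

The norm $\|\cdot\|$ is Euclidean. Inequalities between vectors and the maximum $\vee$ are componentwise. The letters $c$ and $C$ denote positive absolute constants.

**DR-submodularity.** Let $\mathcal X\supseteq\mathcal C$ be a box in $\mathbb R_+^d$ whose lowest corner is the origin. A differentiable $F_i:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular if $\nabla F_i(x)\ge\nabla F_i(y)\ge0$ whenever $x\le y$. Such functions are concave along nonnegative directions. Therefore, for every $y\in\mathcal X$,

$$\langle\nabla F(y),x^*\rangle\ge\langle\nabla F(y),(x^*\vee y)-y\rangle\ge F(x^*)-F(y).\tag{2}$$

**Network and Failure Model.** The nodes form an undirected graph. Each node permanently stores its identity, its input, the public parameters and the round number. Everything else is in its *working memory*. A round has three steps.

1. Every node draws a private uniform number in $[0,1]$, its *coin*, and computes messages for its neighbors.
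2. The adversary sees all inputs and all coins drawn so far. It selects at most $f$ nodes that *fail* in this round. It decides which of their outgoing messages are lost, and which of them lose their working memory.
3. Every node receives the remaining messages and updates its working memory.

After a prescribed number of rounds, each node computes an output from what it stores. Computation and message size are unlimited, all maps are measurable, and there is no shared randomness. A node that does not fail in a round is *healthy* in that round.

**Approximation with Consensus.** Let $D$ be the diameter of $\mathcal C$, and define

$$\Gamma=\max_i\max_{x\in\mathcal X}\|\nabla F_i(x)-\nabla F(x)\|,\qquad \Lambda=\frac{2f}{n}\,\Gamma D .$$

An algorithm *attains $(\alpha,\delta)$ with probability $q$* if, for every instance and adversary, the following holds with probability at least $q$. All nodes $i,j$ that are healthy in the last round output points of $\mathcal C$ with

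$$F(x_i)\ge\alpha F(x^*)-\Lambda,\qquad\|x_i-x_j\|\le\delta.\tag{3}$$

Some additive term is necessary, since $f$ nodes that are never heard may hold the only nonzero functions. Our algorithms satisfy (3) at all nodes. Our lower bounds use instances with arbitrarily small $\Lambda$.

## 4 DeFTFW and DeSelect Algorithms

If $f$ nodes separate the graph, the adversary can cut it forever. We exclude this case.

**Assumption 1.** *We have $1\le f\le n/4$, and the vertex connectivity $\kappa$ of the graph exceeds $f$.*

Both algorithms use one primitive. In a *broadcast*, every node creates a message. Then, for

$$K=\lceil (n-f-1)/(\kappa-f)\rceil$$

rounds, every node forwards all messages of this broadcast that it stores. Note that $K=\mathcal O(1)$ when $\kappa-f=\Omega(n)$. Let $H_i$ be the set of nodes whose messages node $i$ holds at the end.

**Lemma 1.** *Under Assumption 1, every broadcast has a set $H$ with $|H|\ge n-f$ such that $H\subseteq H_i$ for all $i$.*

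Each update below uses only permanent data and the messages of the latest broadcast. Erasures therefore need no further treatment.

### 4.1 Decentralized Failure-Tolerant Frank-Wolfe

Algorithm 1 keeps the ascent step of Xie et al. (2019) but rebuilds the gradient surrogate in every iteration. Let $S=\lceil\log_4(1+2D/\delta)\rceil$. An *averaging step* broadcasts the current point and replaces it by the mean of the points received.

**Algorithm 1: DeFTFW for node $i$**

1. Set $x_i^{(1)}=0$.
2. For $t=1,\dots,T$:
   - Broadcast $x_i^{(t)}$ and $\nabla F_i(x_i^{(t)})$.
   - Let $y_i$ and $d_i$ be the means of the received points and of the received gradients.
   - Choose $v_i\in\arg\max_{v\in\mathcal C}\langle v,d_i\rangle$ and set $x_i^{(t+1)}=y_i+v_i/T$.
3. Perform $S$ averaging steps and return the result.

### 4.2 Decentralized Selection

Algorithm 2 transmits whole functions and maximizes them exactly. Its purpose is to show that the lower bounds are tight. Points are compared lexicographically.

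**Algorithm 2: DeSelect for node $i$**

1. Broadcast $F_i$. Take as candidate a maximizer over $\mathcal C$ of the mean of the received functions.
2. Apply one of two selection rules.
   - *Deterministic rule.* Broadcast the candidate once and adopt the smallest one received.
   - *Randomized rule.* Repeat $M$ times: broadcast the candidate with a fresh uniform weight from $\{1,3\}$, and adopt the weighted median of the candidates received.
3. Perform $S$ averaging steps and return the result.

The weighted median is the smallest $y$ such that the candidates up to $y$ carry at least half of the received weight. The deterministic rule is the standard minimum rule for set agreement (Chaudhuri et al., 2000). The randomized rule waits for a large deviation of the coins, as in Ben-Or (1983).

## 5 Convergence Analysis

We state two lemmas about averaging and then the guarantees of both methods. All proofs are in the **Appendix**.

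**Assumption 2.** *Every $F_i$ is nonnegative, monotone, DR-submodular and $L$-smooth on $\mathcal X$. The set $\mathcal C$ has diameter $D$ and radius $R=\max_{x\in\mathcal C}\|x\|$.*

**Lemma 2.** *Let $a_1,\dots,a_n$ be vectors with pairwise distances at most $s$. If two index sets share at least $n-f$ elements, the means of the $a_j$ over the two sets are within distance $fs/n$.*

In particular, an averaging step divides the diameter of the nodes' points by at least four. The next lemma bounds the value that averaging can lose.

**Lemma 3.** *Under Assumption 2, let $y$ be a convex combination of $y_1,\dots,y_m\in\mathcal X$. Then $F(y)\ge\rho_m\min_jF(y_j)$. If $F$ is quadratic, then also $F(y)\ge\frac34\min_jF(y_j)$.*

**Theorem 1.** *Under Assumptions 1 and 2, DeFTFW runs for $K(T+S)$ rounds. Against every adversary, its outputs lie in $\mathcal C$, are pairwise within $\delta$, and satisfy*

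$$F(x_i)\ge\Big(1-\frac1e\Big)F(x^*)-\frac{L(R^2+8D^2)}{2T}-\Lambda .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) With the deterministic rule, DeSelect attains $(\rho_{f+1},\delta)$ in $K(S+2)$ rounds.*

*(b) With the randomized rule, a suitable $M=\mathcal O(e^{Cf^2/n}\log n)$ and no averaging, it attains $(1,0)$ with probability $2/3$ in $K(M+1)$ rounds.*

## 6 Lower Bounds

An algorithm for any graph is also an algorithm for the complete graph. We therefore assume that the graph is complete.

### 6.1 Reduction to a Coloring Task

Let $\Delta$ be the probability simplex on $\{0,\dots,k\}$. For $u\in\Delta$, let $F^u:[0,1]^{k+1}\to[0,1]$ be the multilinear extension of the facility location function

$$A\mapsto\max_{j\in A}\ u_j/\|u\|_\infty ,$$

with value $0$ on the empty set. It is monotone, DR-submodular and $k$-smooth. Let $\mathcal F_k$ be the class of instances with $\mathcal C=\Delta$ and $F_i=F^{u^i}$ for some $u^1,\dots,u^n\in\Delta$.

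In the **$(k,\zeta)$-coloring task**, node $i$ has an input $u^i\in\Delta$, and the inputs are pairwise within $\zeta$ in $\ell_\infty$. Each node outputs a color in $\{0,\dots,k\}$. The nodes that are healthy in the last round must satisfy two conditions.

- **(C1)** Each node's color lies in the support of its input.
- **(C2)** Not all $k+1$ colors occur.

**Lemma 4.** *Let $\rho_{k+1}<\alpha\le1$ and $\delta\le(\alpha-\rho_{k+1})/(2k+2)$. There is $\zeta>0$ with the following property. If the $u^i$ are pairwise within $\zeta$ and the outputs $x_i$ satisfy (3), then coloring each node by the index of a largest coordinate of $x_i$ satisfies (C1) and (C2).*

### 6.2 Families of Partial Executions

Fix $1\le k\le f\le n/4$ and a $T$-round algorithm for the coloring task.

**Configurations.** The *state* of a node consists of its input and its working memory. A *configuration* $\sigma$ is a set of *input items* $(i,u)$ and *state items* $(i,s)$. It has at most one item of each kind per node, and each state item comes with the matching input item.

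Let $\operatorname{dom}\sigma$ be the set of nodes with a state item. For a vector $\omega$ of coins, $\sigma^\omega$ appends $\omega_i$ to the state of each $i\in\operatorname{dom}\sigma$.

**Moves.** A *move* from a configuration $\sigma$ with appended coins specifies:

- a set $H\subseteq\operatorname{dom}\sigma$ with $|H|\ge n-f$;
- a set $J$ of nodes that have input items, with $J\subseteq H$ in round $T$;
- for each $i\in J$, a set $H_i$ with $H\subseteq H_i\subseteq\operatorname{dom}\sigma$;
- for each $i\in J$, whether its memory is *kept* (allowed if $i\in\operatorname{dom}\sigma$) or *erased* (allowed if $i\notin H$).

The *result* has the input items of $\sigma$ and one state item for each $i\in J$. This is the state that $i$ reaches when its memory is treated as specified and it receives exactly the messages from $H_i\setminus\{i\}$.

**Values.** Put $V_T(\sigma)=1$ if the outputs of the state items of $\sigma$ satisfy (C1) and (C2), and $V_T(\sigma)=0$ otherwise. For $r=T,\dots,1$ put

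$$W_r(\sigma)=\min_{\text{moves in round }r}V_r(\text{result}),\qquad V_{r-1}(\sigma)=\mathbb E_\omega W_r(\sigma^\omega),$$

where an empty minimum equals $1$.

**Lemma 5.** *Passing to a subconfiguration never decreases $V_r$ or $W_r$. If the algorithm succeeds with probability at least $q$ on all inputs against all adversaries, then $V_0(\sigma)\ge q$ for every subconfiguration $\sigma$ of a legal initial configuration. Both claims also hold if erasures are forbidden for moves and adversaries alike.*

**Fields.** Let $Z=[0,1]^k$. A finite set $P\subset[0,1]$ of *breakpoints*, containing $0$ and $1$, cuts $[0,1]$ into *pieces*: the breakpoints and the open intervals between them. A *face* is a product of $k$ pieces. We write $\operatorname{gap}(P)$ for the least distance between two breakpoints.

A *field* assigns a configuration $\sigma(z)$ to each $z\in Z$ so that:

- $\sigma$ is constant on every face of some breakpoint set;
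- $\sigma(z)\subseteq\sigma(z')$ for all $z'$ sufficiently close to $z$.

When we build one field from another, we retain all old breakpoints.

**Staggered grids.** A *staggered grid* of mesh $h$ gives node $i$ the *walls* $\{z:z_l=\theta_i+mh\}$, for $1\le l\le k$ and $m\in\mathbb Z$. The offsets $\theta_i$ are distinct modulo $h$. They are chosen so that no wall position is an existing breakpoint, and the wall positions in $[0,1]$ then become breakpoints.

Each coordinate of a point $z$ lies on a wall of at most one node. Hence at most $k$ nodes have a wall through $z$. The walls of node $i$ cut $Z$ into *cells*, and $Q_i(z)$ is the cell containing $z$.

The first lemma supplies a starting field and the final contradiction.

**Lemma 6.** *For every $\zeta>0$ there are a staggered grid and a field $\sigma_0$ with the following properties.*

*(a) Each $\sigma_0(z)$ is contained in a legal initial configuration. It has both items of every node with no wall through $z$.*

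*(b) There is no field $\sigma$ such that, for every $z$, the configuration $\sigma(z)$ has a state item, has all its input items in $\sigma_0(z)$, and satisfies $V_T(\sigma(z))=1$.*

The next lemma carries a field through the delivery of messages.

**Lemma 7.** *Let $\sigma$ be a field with appended coins such that $W_r(\sigma(z))\ge v$ and $|\operatorname{dom}\sigma(z)|\ge n-f$ for all $z$. There are a new staggered grid and a field $\tau$, with the same input items as $\sigma$, such that $V_r(\tau(z))\ge v$ for all $z$.*

*If $r<T$, we may take $\operatorname{dom}\tau(z)$ to be either*

*(a) the nodes with a state item in $\sigma(z)$ and no new wall through $z$, using no erasures; or*

*(b) the nodes with an input item in $\sigma(z)$ and no new wall through $z$.*

*If $r=T$, no erasures are used and $\operatorname{dom}\tau(z)\neq\emptyset$.*

The main step carries a field through the drawing of coins. The number of faces grows rapidly with $r$, so a union bound over faces would be too weak. We choose the coins locally instead.

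**Lemma 8.** *Let $v\ge0$, $0<\eta\le1$ and $b=\sqrt{n\ln(e(5n)^k/\eta)}$. Let $\sigma$ be a field such that, for all $z$, we have $V_{r-1}(\sigma(z))\ge v+\eta$, at most $k$ nodes lack an input item, and at most $2k$ lack a state item. Then there is a field $\sigma'$ with appended coins such that, for all $z$:*

- *$W_r(\sigma'(z))\ge v$;*
- *the input items of $\sigma'(z)$ lie in $\sigma(z)$, and at most $k$ nodes lack one;*
- *at most $3k+(k+1)b$ nodes lack a state item.*

### 6.3 The Thresholds

Alternating Lemmas 8 and 7 gives the following bound.

**Theorem 3.** *Let $1\le k\le f\le n/4$ and $\zeta>0$.*

*(a) No deterministic algorithm solves the $(k,\zeta)$-coloring task, even if memory is never erased.*

*(b) Suppose that $f\ge3k$ and that a $T$-round algorithm solves the task with probability at least $q>0$ on all inputs against all adversaries. Then*

$$T+1\ \ge\ \frac{q}{e\,(5n)^k}\exp\Big(\frac{(f-3k)^2}{(k+1)^2\,n}\Big).\tag{4}$$

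Bound (4) also applies to randomized $k$-set agreement in this model. Indeed, take $\zeta<1/(k+1)$ and let each node propose the index of a largest entry of $u^i$. Every proposal then lies in the support of every input.

Combining Theorem 3 with Lemma 4 gives our main lower bound.

**Theorem 4.** *Let $1\le k\le f\le n/4$, $\rho_{k+1}<\alpha\le1$ and $\delta\le(\alpha-\rho_{k+1})/(2k+2)$. The following hold on every graph, already for the $(k+1)$-dimensional class $\mathcal F_k$.*

*(a) No deterministic algorithm attains $(\alpha,\delta)$, even if memory is never erased.*

*(b) If $f\ge3k$, every $T$-round algorithm that attains $(\alpha,\delta)$ with probability $q$ satisfies (4).*

Take $k=f$ and compare with Theorem 2(a). Under Assumptions 1 and 2, **the largest ratio that deterministic algorithms attain for every $\delta>0$ is exactly $\rho_{f+1}$.** For randomized algorithms we obtain the phase transition.

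**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $0<\epsilon\le1/e$, $\delta\le\epsilon^2/8$ and $f\ge C\epsilon^{-3/2}\sqrt{n\ln n}$. The least number $T^*$ of rounds needed to attain $(1-1/e+\epsilon,\delta)$ with probability $2/3$ satisfies*

$$\exp(c\,\epsilon^2f^2/n)\le T^*\le\exp(Cf^2/n).$$

*The lower bound holds in dimension $\lceil1/\epsilon\rceil+1$.*

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that all $F_i$ are quadratic. Then $(3/4,\delta)$ is attained deterministically in $K(S+2)$ rounds. For $3/4<\alpha\le1$ and $\delta\le(\alpha-3/4)/4$, no deterministic algorithm attains $(\alpha,\delta)$. If also $f\ge3$, randomized algorithms obey (4) with $k=1$.*

## 7 Conclusion

Adversarial failures give decentralized monotone DR-submodular maximization an approximation threshold that is independent of computational power. It equals $\rho_{f+1}$ for deterministic algorithms. When a constant fraction of the machines may restart in each round, private randomness cannot improve on $1-1/e$ by a constant in subexponentially many rounds. A simple Frank-Wolfe method approaches this limit.

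The exponents in Corollary 1 differ by a factor of order $\epsilon^{-2}$, so the randomized threshold is not determined when $\epsilon$ shrinks quickly with $n$. The randomized lower bound also uses adaptivity, erasures and the absence of shared randomness. We make no claim without these assumptions.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $H$ be the set of nodes that are healthy in the first round of the broadcast. Fix the message of one such node, and let $U_r$ be the set of nodes storing it after round $r$.

The closed neighborhood of a nonempty set $U$ has at least $\min\{n,|U|+\kappa\}$ nodes, since otherwise fewer than $\kappa$ nodes would separate the graph. Thus $|U_1|\ge\kappa+1>f$.

Erasure precedes receipt, so $U_{r+1}$ contains the closed neighborhood of the members of $U_r$ that are healthy in round $r+1$. By induction,

$$|U_r|\ge\min\{n,\ f+1+r(\kappa-f)\}.$$

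Hence $|U_K|=n$. ∎

### A.2 Proof of Lemma 2

The uniform distributions on the two sets both give mass at least $1/n$ to each common element. Their total variation distance is therefore at most $f/n$. Couple them so that they differ with probability at most $f/n$, and take expectations. ∎

### A.3 Proof of Lemma 3

Write $y=\sum_j\lambda_jy_j$ and $V=\min_jF(y_j)$. Let $p_j=\sum_{l\le j}\lambda_ly_l$, with $p_0=0$. Then

$$p_j\ge p_{j-1}+\lambda_j\big((y_j\vee p_{j-1})-p_{j-1}\big).$$

Monotonicity and concavity along nonnegative directions give $F(p_j)\ge(1-\lambda_j)F(p_{j-1})+\lambda_jV$. By $F(0)\ge0$ and the AM-GM inequality,

$$V-F(y)\le V\prod_j(1-\lambda_j)\le(1-1/m)^mV .$$

Now let $F$ be quadratic, and rescale $\mathcal X$ to the unit cube. Then $F(x)=F(0)+\langle a,x\rangle-\frac12x^\top Ax$, where $A$ is symmetric and entrywise nonnegative, and $a\ge A\mathbf 1$. Hence

$$F(x)=F(0)+\sum_j\Big[\Big(a_j-\sum_{l\ne j}A_{jl}\Big)x_j-\tfrac12A_{jj}x_j^2\Big]+\sum_{j<l}A_{jl}(x_j+x_l-x_jx_l).$$

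Each bracket is concave and nonnegative. On $[0,1]^2$ we have

$$\tfrac34\min\{1,s+t\}\le s+t-st\le\min\{1,s+t\}.$$

Replacing each $x_j+x_l-x_jx_l$ by $\min\{1,x_j+x_l\}$ thus gives a concave $U$ with $\frac34U\le F\le U$. It follows that $F(y)\ge\frac34U(y)\ge\frac34V$. ∎

### A.4 Proof of Theorem 1

By induction, $x_i^{(t)}\in\frac{t-1}T\mathcal C\subseteq\mathcal X$. In particular, the outputs lie in $\mathcal C$.

Let $s_t$ be the diameter of $\{x_i^{(t)}\}_i$. Lemmas 1 and 2 give $s_{t+1}\le s_t/4+D/T$, so $s_t\le2D/T$. After the averaging steps the diameter is at most $2D\cdot4^{-S}\le\delta$.

Let $E_t$ be the maximum of $F(x^*)-F(y)$ over the convex hull of $\{x_i^{(t)}\}_i$. For $y$ in this hull, smoothness gives

$$F(x_j^{(t)})\le F(y)+\langle\nabla F(y),x_j^{(t)}-y\rangle+Ls_t^2/2 .$$

Average these inequalities with the coefficients of $y$. The linear terms cancel, and

$$F(y)\ge\min_jF(x_j^{(t)})-2LD^2/T^2.\tag{5}$$

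The vectors $\nabla F_j(y_i)$ are pairwise within $2\Gamma$. By smoothness and Lemma 2,

$$\|d_i-\nabla F(y_i)\|\le 2LD/T+2f\Gamma/n .$$

Since $\langle d_i,v_i-x^*\rangle\ge0$, inequality (2) yields

$$\langle\nabla F(y_i),v_i\rangle\ge F(x^*)-F(y_i)-2LD^2/T-\Lambda .$$

Moreover, $F(x_i^{(t+1)})\ge F(y_i)+\langle\nabla F(y_i),v_i\rangle/T-LR^2/(2T^2)$. Together with (5) at time $t+1$, this gives

$$E_{t+1}\le\Big(1-\frac1T\Big)E_t+\frac\Lambda T+\frac{L(R^2+8D^2)}{2T^2}.$$

Unroll the recursion from $E_1\le F(x^*)$. The outputs lie in the convex hull of $\{x_i^{(T+1)}\}_i$, so the theorem follows. ∎

### A.5 Proof of Theorem 2

Let $\hat F$ be the mean of the functions received by a node, and let $y$ be its candidate. Lemma 2 gives $\|\nabla(F-\hat F)\|\le2f\Gamma/n$. Since $\hat F(y)\ge\hat F(x^*)$, we get $F(y)\ge F(x^*)-\Lambda$. Neither selection rule creates new candidates.

**(a)** Each node adopts either the smallest candidate held in $H$ or the candidate of a node outside $H$. At most $f+1$ candidates remain. The outputs lie in their convex hull and are pairwise within $\delta$. Now apply Lemma 3.

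**(b)** Suppose that $m\ge2$ distinct candidates remain before a broadcast. Put $\beta_j=1$ if node $j$ holds one of the $\lfloor m/2\rfloor$ smallest, and $\beta_j=-1$ otherwise. For the weights $w_j\in\{1,3\}$ we have

$$\sum_j\beta_jw_j=2\sum_j\beta_j+\sum_j\xi_j,$$

where the $\xi_j$ are independent uniform signs.

We use the standard binomial estimate $\Pr[\sum_j\xi_j\ge s]\ge e^{-C(1+s^2/n)}$ for $0\le s\le n$, with $s=3f+1$. By symmetry, and after enlarging $C$, the event $|\sum_j\beta_jw_j|>3f$ has conditional probability at least $p=e^{-C(1+f^2/n)}$.

On this event, omitting at most $f$ terms cannot change the sign of the sum. All weighted medians then fall in the same part, and at most $\lceil m/2\rceil$ candidates remain.

After $\lceil\log_2n\rceil$ such events only one candidate is left. This takes at most $\lceil\log_2n\rceil/p$ broadcasts in expectation. By Markov's inequality, $M=\lceil3\lceil\log_2n\rceil/p\rceil$ suffices. ∎

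## Appendix B: Proofs of the Lower Bounds

We use three standard results.

- **Concentration** (Talagrand, 1995, Proposition 2.1.1). In a product of at most $n$ probability spaces, two events at Hamming distance at least $b$ have probabilities whose product is at most $e^{-b^2/n}$.
- **Local lemma** (Alon and Spencer, 2016). Let finitely many events be determined by independent variables. Suppose that each event shares variables with at most $N$ events, itself included, and has probability at most $1/(eN)$. Then some outcome avoids all of them.
- **Sperner's lemma.** Label each vertex of a triangulated $k$-simplex by an index at which its barycentric coordinate is positive. Then some simplex of the triangulation carries all $k+1$ labels.

### B.1 Proof of Lemma 4

Put $g=\alpha-\rho_{k+1}$. Every $F^u$ has maximum $1$ on $\Delta$. Both $F^u$ and $\nabla F^u$ depend uniformly continuously on $u$. So for small enough $\zeta$, condition (3) implies

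$$F_i(x_i)>\rho_{k+1}+g/2.\tag{6}$$

We also have

$$F^u(x)\le1-\prod_{j:\,u_j>0}(1-x_j).\tag{7}$$

*Condition (C1).* Let $x$ be a node's output, $l$ its color and $a=x_l$. Suppose that its input has $u_l=0$. If $a=1$, then (7) gives $F^u(x)=0$.

If $a<1$, concavity gives $\ln(1-x_j)\ge(x_j/a)\ln(1-a)$ for all $j$. Therefore

$$\sum_{j\ne l}\ln(1-x_j)\ge\frac{1-a}{a}\ln(1-a)\ge-1 .$$

Then (7) gives $F^u(x)\le1-1/e$. Both cases contradict (6).

*Condition (C2).* Suppose that all colors occur, and let $x$ be the output of a healthy node. Every coordinate of $x$ is at least $1/(k+1)-\delta$. Since the coordinates sum to one,

$$\sum_j\Big(x_j-\frac1{k+1}\Big)_+\le(k+1)\delta\le g/2 .$$

The function $1-\prod_j(1-x_j)$ has partial derivatives in $[0,1]$ and equals $\rho_{k+1}$ at the barycenter. By (7), $F^u(x)\le\rho_{k+1}+g/2$, contradicting (6). ∎

### B.2 Proof of Lemma 5

Deleting items preserves (C1) and (C2), which proves the first claim for $V_T$. Let $\sigma'\subseteq\sigma$. Every move from $\sigma'$ is also a move from $\sigma$, and its result from $\sigma'$ is contained in its result from $\sigma$. So the claim passes from $V_r$ to $W_r$. Using the same coins for both configurations, it passes to $V_{r-1}$.

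Now start from a complete legal initial configuration $\sigma$. Consider an adversary that maintains a subconfiguration of the true configuration. In each round it appends the coins and picks a minimizing move. It fails the nodes outside $H$, realizes the specified deliveries and erasures for the nodes in $J$, and replaces its subconfiguration by the result. If no move exists, it stops interfering and we count the final value as $1$.

The expected final value is $V_0(\sigma)$. Since $J\subseteq H$ in round $T$, the final value is $1$ whenever the algorithm succeeds. Hence $V_0(\sigma)\ge q$, and the first claim extends this to subconfigurations. The argument is unchanged if erasures are forbidden. ∎

### B.3 Two facts about fields

Let $\sigma$ be a field with breakpoints $P$. For $Q\subseteq Z$ put $\sigma(Q)=\bigcap_{z\in Q}\sigma(z)$.

**Fact 1.** *If $Q$ is a nonempty product of intervals shorter than $\operatorname{gap}(P)$, then $\sigma(Q)=\sigma(z_Q)$ for some $z_Q\in Q$.*

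*Proof.* Each interval contains at most one breakpoint. Let the corresponding coordinate of $z_Q$ be this breakpoint if it exists, and any point of the interval otherwise. For $z\in Q$, the segment from $z_Q$ to $z$ lies in the face of $z$, except possibly for its endpoint $z_Q$. The two defining properties of a field give $\sigma(z_Q)\subseteq\sigma(z)$. ∎

With $h=\operatorname{gap}(P)/3$, define the *core*

$$\sigma^\circ(z)=\sigma\big(\{z'\in Z:\|z'-z\|_\infty\le h\}\big).$$

**Fact 2.** *The core is a field, and each of its values is a value of $\sigma$.*

*Proof.* The second claim is Fact 1. The face of $z_Q$ for the box around $z$ depends only on the position of each coordinate of $z$ relative to $P\cup(P\pm h)$. So the core is constant on the faces of this larger set.

Slightly enlarging the closed box adds no breakpoint in any coordinate, and thus does not change the intersection. The enlarged box contains the box of every $z'$ near $z$. Hence $\sigma^\circ(z)\subseteq\sigma^\circ(z')$. ∎

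### B.4 Proof of Lemma 6

Put $\lambda(z)=(1-\sum_lz_l,\ z_1,\dots,z_k)$ and $\theta=1/(2k+2)$. Let $\pi(z)\in\Delta$ be proportional to the vector with entries $(\lambda_j(z)-\theta)_+$. These entries sum to at least $1/2$, so $\pi$ is continuous on $Z$.

Choose $h_0$ so small that $\|z-z'\|_\infty\le2h_0$ implies

$$\|\pi(z)-\pi(z')\|_\infty\le\zeta,\qquad\|\lambda(z)-\lambda(z')\|_\infty\le\theta .$$

Take a staggered grid of mesh $h_0$ and fix a representative point in each cell. For each node $i$ with no wall through $z$, let its input be the value of $\pi$ at the representative of $Q_i(z)$. Let $\sigma_0(z)$ consist of these inputs and the corresponding initial states. This defines a field.

**(a)** The inputs in $\sigma_0(z)$ are pairwise within $\zeta$. Giving every missing node the input of a present node completes them to a legal instance.

**(b)** Suppose that such a field $\sigma$ exists, and let $h$ be the radius that defines its core. Label each point $z$ of the simplex $\{z\in Z:\lambda(z)\ge0\}$ by the output of some state item in $\sigma^\circ(z)$. Such an item exists by Fact 2.

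If $\lambda_j(z)=0$, every input in $\sigma_0(z)$ has $j$-th entry zero. By (C1) for $\sigma(z)$, the label of $z$ is then different from $j$.

Sperner's lemma, applied to a fine triangulation, gives points $z^0,\dots,z^k$ that are pairwise within $h$ and carry all labels. Then $\sigma^\circ(z^j)\subseteq\sigma(z^0)$ for every $j$. So $\sigma(z^0)$ violates (C2), a contradiction. ∎

### B.5 Proof of Lemma 7

Take a staggered grid of mesh $h=\operatorname{gap}(P)/3$. Put $H(z)=\operatorname{dom}\sigma^\circ(z)$. For each node $i$ with no new wall through $z$, put $H_i(z)=\operatorname{dom}\sigma(Q_i(z))$.

The cell $Q_i(z)$ contains $z$ and lies within distance $h$ of it. Therefore

$$\sigma^\circ(z)\subseteq\sigma(Q_i(z))\subseteq\sigma(z).$$

By Fact 2, $|H(z)|\ge n-f$. We complete the move as follows.

- In case (a), let $J(z)$ be the stated set and keep all memories.
- In case (b), let $J(z)$ be the stated set and erase the memory of $i$ exactly when $i\notin H_i(z)$.
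- If $r=T$, let $J(z)$ consist of the nodes of $H(z)$ with no new wall through $z$, and keep all memories. Then $|J(z)|\ge n-f-k>0$.

Each choice is a legal move from $\sigma(z)$. Its result $\tau(z)$ therefore satisfies $V_r(\tau(z))\ge W_r(\sigma(z))\ge v$.

It remains to check that $\tau$ is a field. The new state of $i$ depends only on $\sigma(Q_i(z))$ and on one of its own items in $\sigma(z)$. This is its input item in case (b) and its state item otherwise. For $z'$ near $z$, the cell is the same, this item is still present, and $H(z)\subseteq H(z')$. So $\tau(z)\subseteq\tau(z')$. Finally, $\tau$ is constant on the faces generated by $P$, $P\pm h$ and the new wall positions. ∎

### B.6 Proof of Lemma 8

**Step 1: choosing the coins.** Take a staggered grid of mesh $h=\operatorname{gap}(P)/3$. Draw an independent coin for every pair consisting of a node and one of its cells.

Define $\tilde\sigma(z)$ from $\sigma(z)$ as follows. Delete the state items of the nodes with a new wall through $z$. For every other $i\in\operatorname{dom}\sigma(z)$, append the coin of $(i,Q_i(z))$. For every outcome, $\tilde\sigma$ is a field whose breakpoint set $\tilde P$ consists of $P$ and the new wall positions. At most $3k$ nodes lack a state item at each point.

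Call a configuration *repairable* if deleting at most $b$ state items makes its value $W_r$ at least $v$. For a face $\varphi$ of $\tilde P$, let $B_\varphi$ be the event that the value of $\tilde\sigma$ on $\varphi$ is not repairable.

Fix $z\in\varphi$ and put

$$A=\{\omega:W_r(\sigma(z)^\omega)\ge v\}.$$

Since $W_r\le1$, we have $v+\eta\le\Pr[A]+v$. Hence $\Pr[A]\ge\eta$.

The coins used at $z$, together with dummy coins for the deleted nodes, form a vector $\omega$ of independent coins. Suppose that $\omega$ is within Hamming distance $b$ of some $\omega'\in A$. Delete from $\tilde\sigma(z)$ the state items of the nodes where the two vectors differ. What remains is contained in $\sigma(z)^{\omega'}$, so its value is at least $v$ by Lemma 5.

Thus $B_\varphi$ is at Hamming distance more than $b$ from $A$. Concentration gives

$$\Pr[B_\varphi]\le\frac{e^{-b^2/n}}{\eta}=\frac1{e(5n)^k}.$$

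The event $B_\varphi$ depends only on the coins of the cells that contain $\varphi$. Any face that shares such a cell lies in the open $\ell_\infty$-ball of radius $h$ around $z$. An open interval of length $2h$ contains at most $2n$ new wall positions and at most one old breakpoint. It therefore meets at most $4n+3\le5n$ pieces.

So $B_\varphi$ shares variables with at most $(5n)^k$ events. By the local lemma, we can fix the coins so that **every value of $\tilde\sigma$ is repairable**.

**Step 2: assembling the repairs.** Put $h'=\operatorname{gap}(\tilde P)/3$. For $a\in\{0,\dots,k\}$ and $m\in\mathbb Z^k$, define a *brick of class $a$* by

$$Z\cap\prod_{l=1}^k\Big[h'\Big(m_l+\frac a{k+1}\Big),\ h'\Big(m_l+\frac{a+k}{k+1}\Big)\Big].$$

Bricks of the same class are disjoint. In each coordinate, class $a$ misses only the open intervals $h'\big(j+\frac{a-1}{k+1},\,j+\frac a{k+1}\big)$ with $j\in\mathbb Z$. These intervals are disjoint for different classes, so each of the $k$ coordinates rules out at most one class. Every point of $Z$ thus lies in at least one brick and in at most $k+1$ bricks.

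For a nonempty brick $Y$, Fact 1 shows that $\tilde\sigma(Y)$ is a value of $\tilde\sigma$. Delete at most $b$ of its state items to obtain $\psi(Y)$ with $W_r(\psi(Y))\ge v$. Define

$$\sigma'(z)=\bigcap_{Y\ni z}\psi(Y).$$

There are finitely many nonempty bricks, and they are closed. Points near $z$ therefore lie only in bricks that contain $z$. Hence $\sigma'$ is a field, with the brick endpoints as additional breakpoints.

For any brick $Y\ni z$ we have $\sigma'(z)\subseteq\psi(Y)\subseteq\tilde\sigma(z)$. So $W_r(\sigma'(z))\ge v$ by Lemma 5, and the input items of $\sigma'(z)$ lie in $\sigma(z)$.

Finally, $\tilde\sigma^\circ(z)\subseteq\tilde\sigma(Y)$ for every brick $Y\ni z$. Thus $\sigma'(z)$ contains all of $\tilde\sigma^\circ(z)$ except at most $(k+1)b$ state items. By Fact 2, $\tilde\sigma^\circ(z)$ lacks at most $k$ input items and at most $3k$ state items. This gives both counts. ∎

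### B.7 Proof of Theorem 3

Start from the field $\sigma_0$ of Lemma 6.

**(a)** Suppose that a deterministic algorithm always succeeds when no memory is erased. Omit the coins and allow only moves without erasure, so that $V_{r-1}=W_r$. Lemma 5 gives $V_0(\sigma_0(z))=1$ for all $z$.

Apply Lemma 7(a) repeatedly. Before round $T$, a node lacks a state item at $z$ only if it has a wall through $z$ in one of the grids used so far. All these wall positions are distinct, so each coordinate of $z$ accounts for at most one node. At most $k\le f$ nodes are missing, and the lemma remains applicable. Its application in round $T$ yields a field forbidden by Lemma 6(b).

**(b)** Put $\eta=q/(T+1)$ and let $b$ be as in Lemma 8. If (4) fails, then $3k+(k+1)b\le f$.

We construct fields $\sigma_r$ for $0\le r<T$ such that, for all $z$:

- $V_r(\sigma_r(z))\ge q-r\eta$;
- the input items of $\sigma_r(z)$ lie in $\sigma_0(z)$;
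- at most $k$ nodes lack an input item, and at most $2k$ lack a state item.

Lemmas 5 and 6(a) give these properties for $r=0$. Given $\sigma_{r-1}$, apply Lemma 8 with $v=q-r\eta$. The resulting field lacks at most $f$ state items at each point, so Lemma 7(b) applies. In its output, a node lacks a state item only if it lacks an input item or has a new wall through $z$. There are at most $2k$ such nodes, which completes the induction.

The same two lemmas in round $T$ give a field $\sigma_T$. It has a state item at every point, its input items lie in those of $\sigma_0$, and

$$V_T(\sigma_T(z))\ge q-T\eta>0 .$$

Since $V_T$ takes only the values $0$ and $1$, this contradicts Lemma 6(b). ∎

### B.8 Proofs of Theorem 4 and the corollaries

**Theorem 4.** Take $\zeta$ from Lemma 4. Given inputs $u^i$, run the optimization algorithm on the functions $F^{u^i}$ and output the index of a largest coordinate. This solves the coloring task in the same number of rounds, with at least the same success probability. Now apply Theorem 3. ∎

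**Corollary 1.** Put $k=\lceil1/\epsilon\rceil$, so that $k+1\le2/\epsilon$. From $(1-\frac1{k+1})^k\ge1/e$ we get

$$\rho_{k+1}\le1-\frac1e+\frac1{e(k+1)}\le1-\frac1e+\frac\epsilon2 .$$

For large enough $C$, the hypothesis on $f$ gives $f\ge6k$. So Theorem 4 applies with $\alpha=1-1/e+\epsilon$ and $\delta\le\epsilon^2/8$, and the exponent in (4) is at least $\epsilon^2f^2/(16n)$. This is at least $C^2\ln n/(16\epsilon)$, which dominates $k\ln(5n)$ when $C$ is large. The lower bound follows.

The upper bound follows from Theorem 2(b), because $K\le n$ and $\ln n\le f^2/n$. ∎

**Corollary 2.** For the upper bound, use the second part of Lemma 3 in the proof of Theorem 2(a). For the lower bounds, the functions of $\mathcal F_1$ are quadratic, so Theorem 4 applies with $k=1$. ∎
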